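# Sharp finite-sample identifiability of time-series attribution maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized contrastive learning can identify which latent factors drive which channels of a time series. The existing guarantee requires infinite data, an exact optimum, and labels for all factors but one. We determine how weak a connection can be and still be recovered from a single unlabelled recording. For $T$ time steps, $D$ channels, latent dimension $d$ and a mixing function with $s\ge d+2$ derivatives, the threshold for exact recovery is, up to constants,

$$
(\Lambda/T)^{\frac{s-1}{2s}},\qquad \Lambda=\operatorname{median}\big\{T^{\frac d{4s+d}},\ \log D,\ T^{\frac d{2s+d}}\big\}.
$$

It is attained by correcting an approximately trained contrastive encoder, with any fixed number of negatives. No algorithm does better. In particular, the number of channels has no effect on the threshold until it is exponential in a power of $T$. We also prove a uniform finite-sample error bound for the inverted neuron gradient.

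## 1 Introduction

An experimenter who records a neural population wants to know which neurons carry which latent variables. The recording is finite, so some connections will be too weak to see. To interpret an estimated zero, one has to know where this limit lies, and whether it worsens as more neurons are examined.

Schneider et al. (2025) defined the ground-truth attribution map as the zero pattern of the Jacobian of the mixing function. Their main result (Theorem 2) states that a contrastive encoder with a Jacobian penalty recovers the latents up to a block-diagonal matrix. It also states that the pseudo-inverse of the encoder's Jacobian, the *inverted neuron gradient*, reveals the map. The proof concerns encoders of least Jacobian norm among the exact minimizers of the population loss with infinitely many negatives. At most one factor is unlabelled, and the case of limited data is left open.

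We settle this case for smooth models, up to constant factors. Specifically:

1. We give a finite-sample form of both conclusions of their theorem. It allows one unlabelled trajectory, finitely many negatives, a positive penalty weight and optimization error (Theorem 1).
2. We construct an attribution map that, with high probability, has no false connection and finds every connection above the threshold in the abstract. This is our main result (Theorem 2).
3. We prove a matching lower bound in all three regimes of $D$ (Theorem 3).

**Related Works.** Population identifiability of contrastive learning on spheres and convex bodies is due to Zimmermann et al. (2021). Lyu and Fu (2022) and Jiang (2026) study finite-sample recovery of the latents in nonlinear ICA.

Three recent papers address the latent-to-observed graph. Fan et al. (2026) give a per-channel sample bound for a group-lasso estimator of additive main effects, a target that omits dependence through pure interactions. Zheng et al. (2026) show that a Jacobian sparsity criterion is stable under a given Jacobian error. Kim and Zhou (2026) estimate the support from cliques of a pairwise dependence graph. To our knowledge, the minimax threshold for this graph under unknown nonlinear mixing has not been determined.

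When the covariates are observed, variable selection by quadratic statistics is well understood (Ingster and Suslina, 2003; Comminges and Dalalyan, 2012, 2013). The exponent in our first regime is the classical testing exponent. Here the covariates are hidden and must be learned from the very channels being tested.

## 2 Attribution maps and their strength

**Definition 1 (Latent process).** Let $G\ge2$ and $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_G\subset\mathbb R^n$. Each $\mathcal Z_j\subset\mathbb R^{n_j}$ is a convex body, or a unit sphere with $n_j\ge2$. Write $d=\dim\mathcal Z$, so that $2\le d\le n\le2d$. Let $\delta(y,y')=\sum_j\delta_j(y_j,y_j')$ be smooth on $\mathbb R^n\times\mathbb R^n$, symmetric, and zero on the diagonal. The latents $z^{(1)},\dots,z^{(T)}$ form a stationary Markov chain on $\mathcal Z$ with transition density

$$
p(z'\mid y)=e^{-\delta(y,z')}/W(y),\qquad W(y)=\int_{\mathcal Z}e^{-\delta(y,z')}\,dz'.
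$$

As in Schneider et al. (2025), the learner uses the correct $\mathcal Z$ and $\delta$. Let $\pi=\bigotimes_j\pi_j$ be the stationary law, whose density is proportional to $W$. The law $\nu$ of two consecutive states has density $e^\psi$ with respect to $\pi\otimes\pi$, where

$$
\psi(y,y')=-\delta(y,y')-\log W(y)-\log W(y')+\log\int_{\mathcal Z}W .
$$

We write $\partial$ for derivatives in the ambient space and $\nabla$ for derivatives along $\mathcal Z$. For functions on $\mathcal Z$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal Z$. Throughout we assume:

- **(A1)** The Fisher information $\Sigma(y)=\int\partial_1\psi(y,z')\,\partial_1\psi(y,z')^\top p(z'\mid y)\,dz'$ is invertible for $y\in\mathcal Z$.
- **(A2)** Every continuous $\delta$-preserving map of $\mathcal Z$ onto itself is affine, with a linear part that is block diagonal up to a permutation of the factors.

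These conditions cover the dot product on spheres and Gaussian steps in convex bodies.

**Proposition 1.** *Let $\delta_j=\kappa_j|y_j-y_j'|^2/2$ with $\kappa_j>0$. Suppose that no convex factor is an orthogonal product of lower-dimensional bodies. Then (A1) and (A2) hold.*

The proof is in Appendix A.1. The condition on convex factors loses no generality. A product body, such as a box, splits into independent factors of the same kind, and we then recover a finer map.

Let $\Gamma$ be the compact group of affine maps $\gamma$ for which $\gamma\times\gamma$ preserves $\nu$. The mixing functions $g$ and $g\circ\gamma^{-1}$ generate the same distribution of recordings, so recovery is only possible modulo $\Gamma$.

**Definition 2 (Mixing functions).** Fix an integer $s\ge d+2$ and a constant $L$. We observe $x^{(t)}=g(z^{(t)})\in\mathbb R^D$, and write $\bar x=x/\sqrt D$ and $\bar g=g/\sqrt D$. The class $\mathcal G_D$ consists of all $g$ with

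$$
\max_k\|g_k\|_{C^s(\mathbb R^n)}\le L,\qquad |\bar g(z)-\bar g(z')|\ge|z-z'|/L\quad(z,z'\in\mathcal Z).
$$

**Definition 3 (Strength of a connection).** The strength of factor $j$ in channel $k$ is $S_{kj}=\|\nabla_{z_j}g_k\|_2$. The ground-truth attribution map is $A_{kj}=\mathbf 1\{S_{kj}>0\}$.

Zeros are recorded per factor, because a block-diagonal matrix can mix the columns within a factor.

## 3 Calibrated regularized contrastive learning

**Model fitting.** From the first fifth of the recording we extract $M\asymp T/\log^2T$ tuples $(x,x^0,x^1,\dots,x^N)$, with $N\ge1$. The positive $x^0$ immediately follows the anchor $x$. All other time gaps, within and between tuples, are at least $\log^2T$. Write $\mathbb P_M$ for the average over tuples.

Let $\mathcal F$ consist of the encoders $f:\mathbb R^D\to\mathbb R^n$ whose derivatives of orders $0,\dots,s-1$ have operator norm at most $L_1$. Here $L_1$ is a sufficiently large constant, independent of $D$ and $T$. With $w=f(\bar x)$ and $w^i=f(\bar x^i)$, we minimize

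$$
\mathbb P_M\Big[-\psi(w,w^0)+\log\sum_{i=0}^Ne^{\psi(w,w^i)}+\lambda\|J_f(\bar x)\|_F^2\Big] \tag{1}
$$

over the $f\in\mathcal F$ that satisfy the *calibration constraint*

$$
\sup_{\|F\|_{C^{n+1}}\le1}\big|\mathbb P_MF(w,w^0)-\nu F\big|\le\eta:=\frac{\log^2T}{\sqrt T}. \tag{2}
$$

Let $\hat f$ be any feasible encoder, computed from these tuples, whose objective is within $\varepsilon_{\rm opt}$ of the infimum.

Objective (1) is the time-contrastive objective of Schneider et al. (2025) with two known adjustments. The positive appears in the denominator, which suits finite $N$ (Ma and Collins, 2018). The terms $\log W$ account for the non-uniform marginal (cf. Matthes et al., 2023). We add (2) to control smooth averages of the encoder's error.

**Obtaining attribution maps.** The inverted neuron gradient $J_{\hat f}^+$ is the pseudo-inverse of $J_{\hat f}$, truncated to its $d$ largest singular values. To reach the optimal threshold, we use a different score. Set

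$$
\Lambda=\operatorname{median}\big\{T^{\frac d{4s+d}},\log D,T^{\frac d{2s+d}}\big\},\qquad b=(\Lambda/T)^{\frac1{2s}},\qquad \beta(T,D)=b^{s-1}.
$$

From now on $w=\hat f(\bar x)$.

*Decode.* For each channel, let $\hat g_k$ minimize $\mathbb P_M(x_k-v(w))^2$ over $\|v\|_{C^s}\le L_1$, to within $1/T$.

*Correct.* Fix a smooth compactly supported $\zeta$ that equals $\Sigma(y)^{-1}\partial_1\psi(y,y')$ near $\mathcal Z\times\mathcal Z$. For consecutive observations $x,x'$ with encodings $w,w'$, define

$$
R_k=x_k-\hat g_k(w)-\partial\hat g_k(w)\cdot\zeta(w,w').
$$

The vector $\zeta(w,w')$ uses the next time step as a noisy measurement of the encoder's present error.

*Localize.* Take a maximal $b$-separated set of points $a\in\mathcal Z$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $\Phi(y)$ be the vector with entries

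$$
b^{-d/2}\,\chi\Big(\frac{y-a}b\Big)\Big(\frac{y-a}b\Big)^{\mathbf i},\qquad \mathbf i\in\mathbb N_0^n,\quad|\mathbf i|<s.
$$

Put $\Phi_j=\Phi-E_j\Phi$, where $E_j$ integrates out factor $j$ against $\pi_j$.

*Compare two segments.* Let $\mathbb P^{(1)}$ and $\mathbb P^{(2)}$ average over the disjoint consecutive pairs in the third and last fifths of the recording, respectively. For a constant $\tau$, define

$$
\hat\theta^{(m)}_{kj}=\pi(\Phi_j\hat g_k)+\mathbb P^{(m)}\big[\Phi_j(w)R_k\big],\qquad
\hat A_{kj}=\mathbf 1\Big\{\hat\theta^{(1)}_{kj}\cdot\hat\theta^{(2)}_{kj}>\tau\frac\Lambda T\Big\}. \tag{3}
$$

One-step correction and sample splitting for quadratic functionals are classical devices (Bickel and Ritov, 1988; Chernozhukov et al., 2018).

## 4 Identifiability from a finite recording

Fix a failure probability $\alpha\in(0,1)$. Constants may depend on $\mathcal Z,\delta,s,L,L_1,N$ and $\alpha$, but **not on $T$, $D$ or $g$**. All statements are for $T$ larger than such a constant. The Jacobian $J_{\bar g}(z)$ is taken along $\mathcal Z$ and is zero on normal directions.

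**Theorem 1.** *Assume that $g\in\mathcal G_D$. Let $q=\frac{2(s-1)}{2(s-1)+d}>\frac23$ and $\varepsilon_T=(\log^2T/T)^q$. Then, with probability at least $1-\alpha$, constraint (2) is feasible and there is a $\gamma\in\Gamma$ such that:*

- *the latents are recovered, with $\|\hat f\circ\bar g-\gamma\|_2^2\le C(\varepsilon_T+\varepsilon_{\rm opt}+\lambda)$;*
- *if $\Omega:=(\varepsilon_T+\varepsilon_{\rm opt})/\lambda+\lambda^{1/3}\le1/C$, the Jacobian is recovered, with*
$$
\sup_{z\in\mathcal Z}\big\|J_{\hat f}^+(\bar g(z))-J_{\bar g\circ\gamma^{-1}}(\gamma z)\big\|_F\le C\,\Omega^{1/(d+2)}.
$$

*Proof.* See Appendix A.3. ∎

For $\lambda=T^{-2/3}$ and $\varepsilon_{\rm opt}=o(\lambda)$, both bounds tend to zero. This gives the two conclusions of Schneider et al. (2025) in the limit, up to the names of the factors. Our main result gives the optimal rate for the map.

**Theorem 2.** *Assume that*

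- *$g\in\mathcal G_D$, with $D$ arbitrary;*
- *$\hat f$ is trained with $N\ge1$ negatives, $\lambda\ge0$ and $\lambda+\varepsilon_{\rm opt}\le T^{-2/3}$.*

*Then there are constants $\tau$ and $C$ such that, with probability at least $1-\alpha$ and after one relabelling of the factors, the following hold for all $k$ and $j$ simultaneously:*

- *if $S_{kj}=0$, then $\hat A_{kj}=0$;*
- *if $S_{kj}\ge C\beta(T,D)$, then $\hat A_{kj}=1$.*

*In particular, $\hat A=A$ whenever every nonzero strength is at least $C\beta(T,D)$.*

*Proof sketch.* The correction cancels the encoder's error to first order, except for a smoothed term that calibration controls. Thus $\hat\theta^{(m)}_{kj}$ is nearly unbiased for the local moments of $g_k-E_jg_k$. The noise in all channels is one random linear map, evaluated at different smooth functions. The product of the two noise terms can therefore be bounded without a union over channels. Only the product of signal and noise involves $\log D$. Appendix A.4 gives the proof.

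**Theorem 3.** *Assume that $D\ge2n$ and that $L$ exceeds a constant depending on $\mathcal Z,\delta,s$. Then there is a $c>0$ such that, for every estimator, some $g\in\mathcal G_D$ has these properties:*

- *every nonzero strength is at least $c\beta(T,D)$;*
- *with probability at least $1/3$, the estimate differs from $A$ under every relabelling of the factors.*

*If $\dim\mathcal Z_G\ge2$, this remains true when the estimator also observes factors $1,\dots,G-1$ at all times.*

*Proof.* See Appendix A.5. ∎

Together, Theorems 2 and 3 give the minimax threshold:

| Number of channels | Threshold for exact recovery |
|---|---|
| $\log D\le T^{d/(4s+d)}$ | $T^{-2(s-1)/(4s+d)}$ |
| $T^{d/(4s+d)}\le\log D\le T^{d/(2s+d)}$ | $(\log D/T)^{(s-1)/(2s)}$ |
| $\log D\ge T^{d/(2s+d)}$ | $T^{-(s-1)/(2s+d)}$ |

## 5 Discussion

**Testing and estimation.** The last row is the optimal error for estimating a gradient in nonparametric regression (Stone, 1982). The first row is smaller by a power of $T$. It includes every population whose size is polynomial in the recording length.

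**Auxiliary variables.** Labels are needed only to name the factors. Suppose a bounded label is a function of a group of factors, and the group is a Lipschitz function of the label. Assign block $j$ to the group if any two anchors with labels closer than a small constant have encodings in that block closer than $\frac12\operatorname{diam}\mathcal Z_j$. In the setting of Theorem 2 the encoder is uniformly consistent, by (13) below, so the blocks of the group pass this test. Every other block is independent of the label and fails with probability tending to one.

**Scope.** We require more smoothness than Schneider et al. (2025). Non-smooth $\delta$ and the range $s<d+2$ are not covered. As in their model, the observations are noiseless. Some constants come from compactness arguments and are not explicit, and we make no claim about the cost of optimizing (1).

## 6 Conclusions

For smooth models, one unlabelled recording determines the whole attribution map down to connections of strength $\beta(T,D)$, and this order cannot be improved. Contrastive learning need only supply a rough encoder, since a correction based on the known dynamics provides the remaining accuracy. The corresponding thresholds for noisy observations and unknown dynamics are natural next questions.

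# Appendix

## A Proofs

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants as in Section 4. A *$C^r$ ball* is a ball in $C^r(\mathbb R^n)$ whose radius is such a constant. Expectations over $(z,z')$ refer to $\nu$.

### A.1 Preliminaries

**Proof of Proposition 1.** The matrix $\Sigma(y)$ is the covariance of $(\kappa_jz_j')_j$ under $p(\cdot\mid y)$. It is invertible because $\mathcal Z$ affinely spans $\mathbb R^n$.

For (A2), rescale so that all $\kappa_j=1$. A $\delta$-preserving map of $\mathcal Z$ onto itself extends to a Euclidean isometry of $\prod_j\operatorname{conv}\mathcal Z_j$. It is classical that such an isometry permutes the irreducible factors, and we recall why.

Consider the unit outer normals at boundary points where the normal is unique. Each lies in a single block, and those in block $j$ are the corresponding normals of $\operatorname{conv}\mathcal Z_j$. A convex body is the intersection of its supporting half-spaces at such points (Rockafellar, 1970, Theorem 18.8). Hence the normals in block $j$ span that block. They cannot be divided into two nonempty mutually orthogonal sets, since $\operatorname{conv}\mathcal Z_j$ would then split. So the blocks are the spans of the connected components of the non-orthogonality graph on the normals. An isometry permutes these components. ∎

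The identity

$$
2\delta(z,z')=\psi(z,z)+\psi(z',z')-\psi(z,z')-\psi(z',z) \tag{4}
$$

will be used repeatedly. A homeomorphism of $\mathcal Z$ that preserves $\nu$ preserves $\pi$, hence $\psi$, hence $\delta$. By (A2), it belongs to $\Gamma$ and permutes the factors.

**Dependence in time.** Since $e^\psi$ is bounded above and below on $\mathcal Z^2$, the chain is uniformly geometrically ergodic. Up to total variation $CTe^{-c\log^2T}=o(1)$, the $M$ tuples are therefore i.i.d. with law $\nu\otimes\pi^{\otimes N}$, and the two later segments are independent stationary chains, independent of the tuples. We work under this idealization.

For bounded $F$ on $\mathcal Z^2$ and $t\ge1$,

$$
\operatorname{Var}(\mathbb P^{(m)}F)\lesssim\frac{\nu F^2}T,\qquad
\Pr\Big\{|(\mathbb P^{(m)}-\nu)F|>C\sqrt{\frac{t\,\nu F^2}T}+C\frac{t\|F\|_\infty}T\Big\}\le2e^{-t}. \tag{5}
$$

To see this, note that the disjoint pairs $Y_i$ form a chain whose kernel $Q$ has a density bounded above and below with respect to $\nu$. For centred $F$, put $V=\sum_{i\ge0}Q^iF$. Then $V-QV=F$ and $\|QV\|_\infty^2\lesssim\nu F^2$. Up to two boundary values of $QV$, the sum $\sum_iF(Y_i)$ is a martingale with increments $V(Y_i)-QV(Y_{i-1})$. These are $O(\|F\|_\infty)$ and have conditional variances $O(\nu F^2)$. Orthogonality and the martingale Bernstein inequality (Freedman, 1975) give (5).

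**Empirical processes.** We use van de Geer (2000, Lemma 5.13) in the following form. Suppose a uniformly bounded class has sup-norm entropy $O(\epsilon^{-p})$ at scale $\epsilon$, with $0<p<2$. For an i.i.d. sample from $P$, with any prescribed probability less than one, all members $v$ satisfy

$$
|(\mathbb P_M-P)v|\lesssim M^{-1/2}(Pv^2)^{\frac12-\frac p4}+M^{-\frac2{2+p}}. \tag{6}
$$

By Young's inequality, the right side is at most $cPv^2+C_cM^{-2/(2+p)}$ for any $c>0$. By the Kolmogorov–Tikhomirov entropy bound, a $C^r$ ball restricted to $\mathcal Z$ has $p=d/r$.

**Lemma 1 (An ideal encoder).** *For large $L_1$ and every $g\in\mathcal G_D$, there is an $f^*$ with $f^*\circ\bar g=\mathrm{id}$ and $J_{f^*}\circ\bar g=J_{\bar g}^+$ on $\mathcal Z$, such that $\gamma\circ f^*\in\mathcal F$ for all $\gamma\in\Gamma$.*

*Proof.* We check that the usual tubular neighbourhood construction is uniform in $D$. The derivatives of $\bar g$ up to order $s$ are bounded independently of $D$. Enlarge each convex factor by a small open margin to obtain a manifold $\mathcal Z^+$. Then $\bar g$ remains bi-Lipschitz on $\mathcal Z^+$, by Taylor's formula for nearby points and by continuity for distant points.

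Consider the points $x=\bar g(y)+v$ with $y\in\mathcal Z^+$, $J_{\bar g}(y)^\top v=0$ and $|v|<r_0$. Two such representations of one point satisfy

$$
|\bar g(y')-\bar g(y)|^2=(\bar g(y')-\bar g(y))\cdot(v-v')\lesssim r_0|y-y'|^2.
$$

So $y=y(x)$ is unique for small $r_0$. In a chart it solves $J_{\bar g}(y)^\top(x-\bar g(y))=0$, an equation whose $y$-derivative is $-J_{\bar g}^\top J_{\bar g}+O(r_0)$. By the implicit function theorem, these points form an open set, on which $y(x)$ has $s-1$ uniformly bounded derivatives. At $v=0$ its Jacobian is $J_{\bar g}^+$. Multiply $y(x)$ by smooth cutoffs in $y$ and $|v|^2$, and extend by zero. ∎

The next lemma is a sampling inequality in the spirit of Narcowich et al. (2005). For a function $\varphi$, let

$$
\varphi^\sharp(z)=\sup_{|y-z|\le b}\big(|\varphi(y)|+b|\partial\varphi(y)|\big).
$$

**Lemma 2 (Local moments).** *For all sufficiently small $b$, the vector $\Phi$ has $O(b^{-d})$ entries, and:*

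1. *If $|e|=1$ and $\varphi=e\cdot\Phi$ or $\varphi=e\cdot\Phi_j$, then $\|\varphi^\sharp\|_2\lesssim1$ and $\|\varphi^\sharp\|_\infty\lesssim b^{-d/2}$.*
2. *If $v$ lies in a $C^r$ ball, $2\le r\le s$, then*
$$
\|\nabla v\|_2\lesssim b^{-1}|\pi(\Phi v)|+b^{r-1},\qquad\|v\|_\infty\lesssim b^{-d/2}|\pi(\Phi v)|+b^r.
$$

*Consequently, every $v$ in a $C^{s-1}$ ball satisfies*

$$
\|v\|_\infty+\|\nabla v\|_2\lesssim\|v\|_2^{2/3}. \tag{7}
$$

*Proof.* Balls of radius $b$ centred in $\mathcal Z$ have $\pi$-measure $\asymp b^d$, and the balls $B(a,3b)$ have bounded overlap. This gives the number of entries. For $\varphi=e\cdot\Phi$ we have $\varphi^\sharp(z)\lesssim b^{-d/2}\sum_{|a-z|\le3b}|e_a|$, where $e_a$ collects the entries belonging to $a$. Also $(E_j\varphi)^\sharp\le E_j\varphi^\sharp$. This proves part 1.

For part 2, let $\Pi_a$ be the projection onto the tangent space at $a$, and use the chart $y\mapsto\Pi_a(y-a)$. Taylor's formula gives a polynomial $Q$ of degree less than $r$ such that $\tilde Q(y)=Q(\Pi_a(y-a)/b)$ satisfies

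$$
|v-\tilde Q|+b|\nabla(v-\tilde Q)|\lesssim b^r\quad\text{on }\mathcal Z\cap B(a,2b).
$$

Write $|Q|$ for the norm of its coefficients, $\chi_a=\chi((\cdot-a)/b)$, and $\theta_a$ for the part of $\pi(\Phi v)$ belonging to $a$. The chart image of $\mathcal Z\cap B(a,b)$ contains a ball of radius $cb$; for convex factors, shrink a fixed interior ball towards $a$. Equivalence of norms on polynomials gives

$$
b^d|Q|^2\lesssim\pi(\chi_a\tilde Q^2)=\pi(\chi_a\tilde Qv)+O(b^{d+r}|Q|)\lesssim|Q|\big(b^{d/2}|\theta_a|+b^{d+r}\big).
$$

Hence $|v|+b|\nabla v|\lesssim b^{-d/2}|\theta_a|+b^r$ on $\mathcal Z\cap B(a,b)$. These sets cover $\mathcal Z$, so part 2 follows by summing squares or taking the maximum.

Finally, part 1 gives $|\pi(\Phi v)|\lesssim\|v\|_2$. Optimizing $b$ in part 2 yields the exponents $1-1/r$ and $2r/(2r+d)$. Both are at least $2/3$ for $r=s-1$. ∎

### A.2 Stability of the population problem

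For $h:\mathcal Z\to\mathbb R^n$, put $e_h(z,z')=\psi(hz,hz')-\psi(z,z')$ and

$$
\mathcal E(h)=\int\big(e_h(z,z')-e_h(z,z'')\big)^2d\pi^{\otimes3},\qquad
\Delta(h)=\sup_{\|F\|_{C^{n+1}}\le1}|\mathbb EF(hz,hz')-\nu F|.
$$

The identity $\int\zeta(y,z')p(z'\mid y)\,dz'=0$ holds for $y$ near $\mathcal Z$. Differentiating it and using the definition of $\zeta$, we get

$$
\mathbb E[\zeta\mid z]=0,\qquad\mathbb E[\zeta\,\partial_1\psi^\top\mid z]=I,\qquad\mathbb E[\partial_1\zeta\mid z]=-I. \tag{8}
$$

For a continuous vector field $u:\mathcal Z\to\mathbb R^n$, define

$$
(\mathcal Ku)(y)=\int\partial_2\zeta(y,z')u(z')\,p(z'\mid y)\,dz',\qquad
\mathcal DF[u]=\mathbb E\big[\partial_1F\cdot u(z)+\partial_2F\cdot u(z')\big].
$$

Let $\|u\|_*=\sup_{\|F\|_{C^{n+1}}\le1}|\mathcal DF[u]|$. Let $\mathcal N$ be the space of smooth compactly supported fields $\xi$ with $\|\xi\|_*=0$. The operator $\mathcal K$ has a smooth compactly supported kernel, so it is compact on $C(\mathcal Z;\mathbb R^n)$.

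**Lemma 3.** *If $u$ is orthogonal to $\mathcal N$, then $\|\mathcal Ku\|_\infty\lesssim\|u\|_*$. Moreover, $|\langle v,u\rangle|\lesssim\|v\|_{C^{n+1}}\|u\|_*$ for every smooth field $v$.*

*Proof.* For $F(y,y')=-v(y)\cdot\zeta(y,y')$, (8) gives $\mathcal DF[u]=\langle v,(I-\mathcal K)u\rangle$. Thus

$$
|\langle v,(I-\mathcal K)u\rangle|\lesssim\|v\|_{C^{n+1}}\|u\|_*, \tag{9}
$$

and it suffices to prove the first claim. Taking for $v$ the rows of the kernel of $\mathcal K$ gives $\|(I-\mathcal K)\mathcal Ku\|_\infty\lesssim\|u\|_*$.

Suppose that $u_i\perp\mathcal N$, $\|\mathcal Ku_i\|_\infty=1$ and $\|u_i\|_*\to0$. Then $(I-\mathcal K)\mathcal Ku_i\to0$ uniformly. By compactness, along a subsequence $\mathcal Ku_i\to\xi$ uniformly, with $\|\xi\|_\infty=1$ and $\xi=\mathcal K\xi$. In particular, $\xi$ extends to a smooth compactly supported field. By (9), $\langle v,u_i\rangle\to\langle v,\xi\rangle$ for each smooth $v$.

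For smooth $F$, the functional $\mathcal DF$ equals $\langle v,\cdot\rangle$ with the smooth field

$$
v(y)=\int\big(\partial_1F(y,z')+\partial_2F(z',y)\big)p(z'\mid y)\,dz'.
$$

So $\mathcal DF[\xi]=\lim\mathcal DF[u_i]=0$, and by approximation $\xi\in\mathcal N$. But then $\|\xi\|_2^2=\lim\langle\xi,u_i\rangle=0$, a contradiction. ∎

**Lemma 4.** *Let $h$ lie in a $C^{s-1}$ ball, let $\gamma\in\Gamma$ minimize $\|h-\gamma\|_2$, and put $u=h\circ\gamma^{-1}-\mathrm{id}$. Then*

$$
\|u\|_2\lesssim\mathcal E(h)^{1/2}+\Delta(h),\qquad\|\mathcal Ku\|_\infty\lesssim\Delta(h)+\|u\|_2^2.
$$

*Proof.* Replacing $h$ by $h\circ\gamma^{-1}$ changes neither $\mathcal E$ nor $\Delta$, so assume $\gamma=\mathrm{id}$.

Let $\xi\in\mathcal N$ have flow $\phi_t$. For smooth $F$,

$$
\frac d{dt}\mathbb EF(\phi_tz,\phi_tz')=\mathcal D\big(F\circ(\phi_t\times\phi_t)\big)[\xi]=0.
$$

Hence $\phi_t$ preserves $\nu$ and restricts on $\mathcal Z$ to an element of $\Gamma$. Minimality of $\|h-\phi_t\|_2$ at $t=0$ gives $\langle u,\xi\rangle=0$, so Lemma 3 applies. Taylor's formula gives $\|u\|_*\lesssim\Delta(h)+\|u\|_2^2$, which proves the second claim.

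Next, expand $e_h$ and use (8):

$$
\mathbb E[\zeta e_h\mid z]=u(z)+\mathbb E[\zeta\,\partial_2\psi^\top u(z')\mid z]+O\big(|u(z)|^2+\|u\|_2^2\big).
$$

The left side has $L^2$ norm $O(\mathcal E(h)^{1/2})$, because $\mathbb E[\zeta\mid z]=0$. The middle term on the right is $O(\|u\|_*)$, by Lemma 3. Therefore

$$
\|u\|_2\lesssim\mathcal E(h)^{1/2}+\Delta(h)+\|u\|_\infty\|u\|_2. \tag{10}
$$

Consider a sequence in the ball with $\mathcal E+\Delta\to0$. By Arzelà–Ascoli, a subsequence converges uniformly on $\mathcal Z$ to some $h_0$ with $\mathcal E(h_0)=\Delta(h_0)=0$. This map preserves $\nu$, so it maps $\mathcal Z$ onto itself. Also $e_{h_0}(z,z')$ does not depend on $z'$, so $h_0$ preserves $\delta$ by (4). By (A2), $h_0\in\Gamma$.

It follows that $\|u\|_2$, and by (7) also $\|u\|_\infty$, is as small as we wish once $\mathcal E+\Delta$ is below a suitable constant. The last term of (10) can then be absorbed. Above that constant, the first claim holds because $u$ is bounded. ∎

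### A.3 Proof of Theorem 1

The maps $h=f\circ\bar g$, $f\in\mathcal F$, lie in one $C^{s-1}$ ball, whatever the value of $D$. Let $\ell_h$ be the contrastive part of the loss (1), viewed as a function of the latent tuple. Write $\psi_i=\psi(z,z^i)$ and $e_i=e_h(z,z^i)$. Symmetrizing over the position of the positive gives

$$
\mathbb E(\ell_h-\ell_{\rm id})=\int\frac{\sum_ie^{\psi_i}}{N+1}\,
\mathrm{KL}\big(\operatorname{softmax}(\psi_i)\,\big\|\,\operatorname{softmax}(\psi_i+e_i)\big)\,d\pi^{\otimes(N+2)}.
$$

The logits are bounded, so the divergence is comparable to $\sum_i(e_i-e_0)^2$. This sum also dominates $(\ell_h-\ell_{\rm id})^2$. Hence

$$
\mathbb E(\ell_h-\ell_{\rm id})^2\lesssim\mathcal E(h)\lesssim\mathbb E(\ell_h-\ell_{\rm id}).
$$

By (6), the following hold together with probability at least $1-\alpha/4$:

- **(a)** $\mathbb P_M(\ell_h-\ell_{\rm id})\ge c\,\mathcal E(h)-C\varepsilon_T$ for all $h$ in the ball.
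- **(b)** $|(\mathbb P_M-\nu)\,F\circ(h\times h)|\le\eta$ for all such $h$ and all $\|F\|_{C^{n+1}}\le1$.
- **(c)** $|(\mathbb P_M-\pi)v|\le\eta$ for all $v$ in a large $C^{s-2}$ ball.
- **(d)** $|(\mathbb P_M-\pi)v^2|\le\frac12\pi v^2+C\varepsilon_T$ for all $v$ in a large $C^{s-1}$ ball.

The entropy exponent is $d/(s-1)$ in (a) and (d), at most $2n/(n+1)$ in (b), and $d/(s-2)$ in (c).

By (b), each $\gamma\circ f^*$ is feasible, and its contrastive loss is $\ell_{\rm id}$. Let $h=\hat f\circ\bar g$. Then $\Delta(h)\le2\eta$ by (2) and (b). By (a), for every $\gamma\in\Gamma$,

$$
c\,\mathcal E(h)+\lambda\,\mathbb P_M\big(\|J_{\hat f}\|_F^2-\|J_{\gamma\circ f^*}\|_F^2\big)\le C\varepsilon_T+\varepsilon_{\rm opt}. \tag{11}
$$

The penalties are bounded by $nL_1^2$, and $\eta^2\lesssim\varepsilon_T$. Lemma 4 now gives the first claim.

For the $\gamma$ of Lemma 4, replace $z,g,f^*$ by $\gamma z,\ g\circ\gamma^{-1},\ \gamma\circ f^*$. This preserves the latent law and the identities in Lemma 1. It relabels the factors, and changes norms and strengths by bounded factors. Now $h=\mathrm{id}+u$.

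Put $J=J_{\hat f}(\bar g(z))$ and $J^*=J_{\bar g}(z)^+$. Let $\Pi=J_{\bar g}J^*$ be the orthogonal projection onto the tangent space of $\bar g(\mathcal Z)$. Then $J^*\Pi=J^*$, and the chain rule gives $J\Pi=J^*+(\nabla u)J^*$. Consequently,

$$
\|J-J^*\|_F^2=\|J\|_F^2-\|J^*\|_F^2+O(|\nabla u|).
$$

Both squared norms on the right are restrictions of functions in a $C^{s-2}$ ball. By (11), (c), (7) and the first claim,

$$
\int\|J-J^*\|_F^2\,d\pi\lesssim\frac{\varepsilon_T+\varepsilon_{\rm opt}}\lambda+\eta+(\varepsilon_T+\varepsilon_{\rm opt}+\lambda)^{1/3}\lesssim\Omega.
$$

The function $z\mapsto\|J-J^*\|_F$ is Lipschitz. Integrating over a ball around its maximum gives $\sup_z\|J-J^*\|_F\lesssim\Omega^{1/(d+2)}$.

Truncating $J$ to rank $d$ at most doubles this distance. The $d$ nonzero singular values of $J^*$ are bounded below, so for small $\Omega$ the same holds for the truncation. For matrices of equal rank, Wedin (1973) gives

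$$
\|X^+-Y^+\|_F\le3\|X^+\|_{\rm op}\|Y^+\|_{\rm op}\|X-Y\|_F.
$$

This proves the second claim. ∎

### A.4 Proof of Theorem 2

Condition on training tuples satisfying (a)–(d), and keep the coordinates of Appendix A.3. Since $\gamma$ depends only on these tuples, the two later segments remain independent stationary chains.

Put $K=b^{-d}$ and $\rho=b^s=\sqrt{\Lambda/T}$. The definition of $\Lambda$ gives $b\ge T^{-2/(4s+d)}$. Using $s\ge d+2\ge4$, we obtain

$$
\sqrt K\le\Lambda\le K\le\sqrt T,\qquad b\ge T^{-1/9},\qquad T^{-5/9}\le b\rho,\qquad\eta\le\rho. \tag{12}
$$

Theorem 1, (7) and Lemma 4 give

$$
\|u\|_2\lesssim T^{-1/3},\qquad\|u\|_\infty\lesssim T^{-2/9},\qquad\|\mathcal Ku\|_\infty\lesssim\eta. \tag{13}
$$

In particular, $|w-z|=|u(z)|\le b$ for large $T$.

**Step 1: the decoder.** Let $r_k=g_k-\hat g_k$. Since $g_k$ is a candidate in the least-squares fit,

$$
\mathbb P_M(x_k-\hat g_k(w))^2\lesssim\mathbb P_M|u|^2+1/T.
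$$

As $\hat g_k$ is Lipschitz, $\mathbb P_Mr_k^2$ obeys the same bound. Applying (d) to $r_k$ and to the components of $u$ gives $\|r_k\|_2\lesssim T^{-1/3}$ for all $k$.

**Step 2: the bias.** Taylor's formula and (8) give

$$
\mathbb E[\zeta(w,w')\mid z]=-u(z)+(\mathcal Ku)(z)+O\big(|u(z)|^2+\|u\|_2^2\big).
$$

Also $\hat g_k(w)-\partial\hat g_k(w)\cdot u(z)=\hat g_k(z)+O(|u(z)|^2)$. By (13),

$$
\big\|\mathbb E[R_k\mid z]-r_k\big\|_2\lesssim T^{-5/9}+\eta.
$$

Let $\theta_{kj}=\pi(\Phi_jg_k)$ and $\mu_{kj}=\mathbb E\hat\theta^{(m)}_{kj}$. For a unit vector $e$ and $\varphi=e\cdot\Phi_j$,

$$
e\cdot(\mu_{kj}-\theta_{kj})=\mathbb E\big[(\varphi(w)-\varphi(z))r_k(z)\big]+\mathbb E\big[\varphi(w)\big(\mathbb E[R_k\mid z]-r_k(z)\big)\big].
$$

Here $|\varphi(w)|\le\varphi^\sharp(z)$ and $|\varphi(w)-\varphi(z)|\le\varphi^\sharp(z)\|u\|_\infty/b$. Cauchy–Schwarz, Lemma 2 and (12) yield

$$
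|\mu_{kj}-\theta_{kj}|\lesssim T^{-5/9}/b+\eta\lesssim\rho. \tag{14}
$$

**Step 3: the product of the noise terms.** Fix $j$, and let $\xi_k^{(m)}=\hat\theta_{kj}^{(m)}-\mu_{kj}$. For $V:\mathcal Z\to\mathbb R^{1+n}$, define the random linear map

$$
\Xi_mV=(\mathbb P^{(m)}-\nu)\Big[\Phi_j(w)\;V(z)\cdot\big(1,\zeta(w,w')\big)\Big].
$$

This map does not depend on the channel. We have $\xi_k^{(m)}=\Xi_mV_k$, where the functions

$$
V_k=(g_k-\hat g_k\circ h,\ -\partial\hat g_k\circ h)
$$

all lie in one $C^{s-1}$ ball.

Multiply $V_k$ by a fixed cutoff equal to one on $\mathcal Z$, and expand it in a real Fourier series on a cube: $V_k=\sum_lc_{kl}e_l$. Each $e_l$ is a sine or cosine of frequency $\mathbf n_l\in\mathbb Z^n$, times a coordinate vector. Put $\varpi_l=(1+|\mathbf n_l|^2)^{-(s-1)}$. Then $\sum_l\varpi_l<\infty$, because $2(s-1)>2d\ge n$. Parseval's identity gives $\sum_lc_{kl}^2/\varpi_l\lesssim1$. The series therefore converges uniformly, and Cauchy–Schwarz gives

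$$
\max_k\big(\xi_k^{(1)}\cdot\xi_k^{(2)}\big)^2\lesssim\sum_{l,l'}\varpi_l\varpi_{l'}(\Xi_1e_l\cdot\Xi_2e_{l'})^2,\qquad
\max_k|\xi_k^{(m)}|^2\lesssim\sum_l\varpi_l|\Xi_me_l|^2.
$$

By (5) and Lemma 2, each $\Xi_me_l$ is a centred vector of dimension $O(K)$ with covariance at most $(C/T)I$. The two segments are independent, so the right sides have expectations $O(K/T^2)$ and $O(K/T)$. By Markov's inequality and (12), with probability at least $1-\alpha/4$, for all $j$ and $m$,

$$
\max_k\big|\xi_k^{(1)}\cdot\xi_k^{(2)}\big|\lesssim\frac{\sqrt K}T\le\rho^2,\qquad\max_k|\xi_k^{(m)}|^2\lesssim\frac KT. \tag{15}
$$

**Step 4: the product of signal and noise.** We claim that, outside a further event of probability $o(1)$,

$$
|\mu_{kj}\cdot\xi_k^{(m)}|\lesssim\rho\,|\mu_{kj}|\quad\text{for all }k,j,m. \tag{16}
$$

If $\log D>\Lambda$, then $\Lambda=T^{d/(2s+d)}=K$, and (16) follows from (15).

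Otherwise, for $\mu_{kj}\ne0$, apply (5) with $t=2\Lambda$ to $F=R_k\,\Phi_j(w)\cdot\mu_{kj}/|\mu_{kj}|$. By Lemma 2, $\nu F^2\lesssim1$ and $\|F\|_\infty\lesssim\sqrt K$. The deviation is $O(\rho+\sqrt K\Lambda/T)=O(\rho)$, since $K\Lambda\le T$. The total failure probability is at most $4GDe^{-2\Lambda}\le4Ge^{-\Lambda}=o(1)$.

**Step 5: the decision.** By (15) and (16),

$$
\big|\hat\theta^{(1)}_{kj}\cdot\hat\theta^{(2)}_{kj}-|\mu_{kj}|^2\big|\lesssim\rho|\mu_{kj}|+\rho^2. \tag{17}
$$

Since $E_j$ is self-adjoint, $\theta_{kj}=\pi\big(\Phi\,(g_k-E_jg_k)\big)$.

If $S_{kj}=0$, then $g_k=E_jg_k$ on $\mathcal Z$, because $\mathcal Z_j$ is connected. Thus $\theta_{kj}=0$. By (14) and (17), the score is at most $\tau\rho^2$ for a suitable constant $\tau$, and $\hat A_{kj}=0$.

In general, Lemma 2 and (14) give

$$
S_{kj}\le\|\nabla(g_k-E_jg_k)\|_2\lesssim(|\theta_{kj}|+\rho)/b\lesssim(|\mu_{kj}|+\rho)/b.
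$$

Suppose that $S_{kj}\ge C\rho/b=C\beta(T,D)$. For a large enough constant $C$, the ratio $|\mu_{kj}|/\rho$ is then so large that (17) forces the score above $\tau\rho^2$. Hence $\hat A_{kj}=1$. The failure probabilities sum to at most $\alpha/2+o(1)$. ∎

### A.5 Proof of Theorem 3

We keep the data manifold fixed and change its parametrization. The changes are small rotations through an angle that depends on the radius, a measure-preserving construction familiar from Hyvärinen and Pajunen (1999).

**Construction.** Each factor has an interior chart in which $\pi_j$ has constant density: replace one coordinate by the integral of the density along it. After shrinking and rescaling, the product chart gives coordinates $t\in[0,1]^d$ on part of $\mathcal Z$, ordered by factor.

Choose $K_0=\lfloor1/b\rfloor^d$ disjoint cubes of side $b$, with centres $t_a$. On cube $a$ write $\sigma=(t-t_a)/b$. Fix a smooth nonzero radial function $\chi_0$ supported in $\{|\sigma|\le1/3\}$ and a small constant $c_0\in(0,1)$. Put $\varrho=c_0b^s$.

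For $\omega\in[-2,2]^{K_0}$, let $\Theta_\omega$ rotate the last two coordinates of $t-t_a$ through the angle $\omega_a\varrho\chi_0(\sigma)/b$ on cube $a$, and be the identity elsewhere. It preserves $\pi$, and $\Theta_\omega\circ\Theta_{\omega'}=\Theta_{\omega+\omega'}$. Its derivatives up to order $s$ are uniformly bounded, and its first derivative is $I+o(1)$. On cube $a$,

$$
\Theta_\omega(t)-t=\varrho\,\omega_a\chi_0(\sigma)\,(0,\dots,0,-\sigma_d,\sigma_{d-1})+O(\varrho^2/b), \tag{18}
$$

and the remainder has derivative $O(\varrho^2/b^2)$.

Let $v_0$ be a smooth function of $z_G$ alone that equals $t_d$ on the chart. Suppose that $\omega$ has integer entries, at least $K_0/4$ of them nonzero. For $i<d$, (18) gives

$$
\partial_{t_i}(v_0\circ\Theta_\omega)=c_0b^{s-1}\omega_a\,\partial_{\sigma_i}(\sigma_{d-1}\chi_0)+O(b^{2s-2}).
$$

No partial derivative of the nonzero compactly supported function $\sigma_{d-1}\chi_0$ vanishes identically. Also $\partial_{t_d}(v_0\circ\Theta_\omega)=1+o(1)$. So $v_0\circ\Theta_\omega$ has strength $\gtrsim c_0\beta(T,D)$ in every factor. In contrast, $v_0$ has strength zero in factors $1,\dots,G-1$, and constant strength in factor $G$.

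Our hypotheses have the form $g=g^0\circ\Theta_\omega$, where $g^0$ is fixed. At most $D/2$ channels of $g^0$ are *special*, as specified below. The remaining channels cycle through a fixed basis of $n$ linear forms, each nonzero on every block. Each form appears at least $D/(4n)$ times, which gives the lower Lipschitz bound. These channels have strength $\gtrsim1$ in every factor. After extension to $\mathbb R^n$ using radial projections and cutoffs, all our hypotheses lie in $\mathcal G_D$ for large $L$.

The observations are a fixed function of the chain $y^{(t)}=\Theta_\omega(z^{(t)})$, so we may give this chain to the estimator. If $\dim\mathcal Z_G\ge2$, then $y_j=z_j$ for $j<G$, which covers the last claim of the theorem.

Let $P_\omega$ be the law of this chain. Its initial law is $\pi$, and

$$
\frac{dP_\omega}{dP_0}=\prod_{t<T}\big(1+r_\omega(y^{(t)},y^{(t+1)})\big),\qquad
1+r_\omega(y,y')=e^{\psi(\Theta_{-\omega}y,\,\Theta_{-\omega}y')-\psi(y,y')}.
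$$

Here $\int r_\omega(y,y')p(y'\mid y)\,dy'=0$. By (18),

$$
r_\omega=\varrho\sum_a\omega_aU_a+O(\varrho^2/b),\qquad|U_a(y,y')|\lesssim\mathbf 1_a(y)+\mathbf 1_a(y'), \tag{19}
$$

where $\mathbf 1_a$ is the indicator of cube $a$ and $U_a$ does not depend on $\omega$. In particular, $|r_\omega|\lesssim\varrho$. The constants in these bounds do not depend on $c_0$.

An estimate that equals $A$ up to relabelling determines which rows of $A$ contain a zero. We show that even this cannot be decided reliably.

**Case 1: $\Lambda=T^{d/(4s+d)}$.** Then $Tb^{2s+d/2}=1$. Take one special channel, equal to $v_0$. Its row contains a zero for $\omega=0$, and contains none for $\omega\in\{\pm1\}^{K_0}$. Following Ingster's method, we compare $P_0$ with the uniform mixture $\bar P$ over sign vectors.

Fix sign vectors $\omega,\omega'$. Let $P$ be the transition operator of the latent chain, and let $\mathcal M$ have kernel $(1+r_\omega)(1+r_{\omega'})p$. Put

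$$
m(y)=\int r_\omega r_{\omega'}\,p(y'\mid y)\,dy',\qquad\bar m=\pi m,\qquad v=\sum_{i\ge0}P^i(m-\bar m).
$$

Then $\|v\|_\infty\lesssim\varrho^2$ and $v-Pv=m-\bar m$. Hence

$$
\mathcal M(1+v)=1+m+Pv+O(\varrho^3)\le(1+v)\,e^{\bar m+C\varrho^3}.
$$

Iterating this inequality for the positive operator $\mathcal M$ gives

$$
\mathbb E_0\Big[\frac{dP_\omega}{dP_0}\frac{dP_{\omega'}}{dP_0}\Big]=\pi(\mathcal M^{T-1}1)\le(1+C\varrho^2)\,e^{(T-1)(\bar m+C\varrho^3)}.
$$

By (19), $\bar m=\varrho^2\omega^\top H\omega'+O(\varrho^3/b)$, with $H_{aa'}=\nu(U_aU_{a'})$. The remainders are negligible, since $T\varrho^3/b\le b^{s-1-d/2}\to0$.

The diagonal entries of $H$ are $O(b^d)$, and the other entries are $O(b^{2d})$. So $B=(T-1)\varrho^2H$ satisfies $\|B\|_F\lesssim c_0^2$. Using $\cosh x\le e^{x^2/2}$ twice, we may replace the signs by standard Gaussian variables:

$$
1+\chi^2(\bar P\|P_0)\le(1+o(1))\,\mathbb Ee^{\omega^\top B\omega'}
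\le\frac{1+o(1)}{\det(I-B^\top B)^{1/2}}\le\frac{1+o(1)}{(1-Cc_0^4)^{1/2}}.
$$

For small $c_0$, the total variation distance between $\bar P$ and $P_0$ is at most $1/3$. Every test therefore errs with probability at least $1/3$ under one of the hypotheses.

**Case 2: $\Lambda>T^{d/(4s+d)}$.** Then $\Lambda\le\log D$, and $K_0\gtrsim\Lambda$ by (12). The Varshamov–Gilbert bound provides at least $e^{K_0/8}$ sign vectors with pairwise Hamming distances at least $K_0/4$. Select $\omega^1,\dots,\omega^{m_0}$ among them, where

$$
m_0=\min\big\{\lfloor D/2\rfloor,\lfloor e^{K_0/8}\rfloor\big\},\qquad\text{so that }\log m_0\gtrsim\Lambda.
$$

Take the special channels $g_l^0=v_0\circ\Theta_{-\omega^l}$ for $l\le m_0$. Under hypothesis $\omega^k$, channel $l$ equals $v_0\circ\Theta_{\omega^k-\omega^l}$. Thus row $k$ is the only row of $A$ that contains a zero, and recovering $A$ identifies $k$.

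On the other hand,

$$
\mathrm{KL}(P_{\omega^k}\|P_0)\le T\,\nu(r_{\omega^k}^2)\lesssim c_0^2\Lambda.
$$

By Fano's inequality, the average probability of misidentifying $k$ is at least

$$
1-\frac{Cc_0^2\Lambda+\log2}{\log m_0}.
$$

This exceeds $1/3$ for small $c_0$ and large $T$. ∎
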